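# How Many Completeness Statements Must One Ask For?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An RDF knowledge base can guarantee that a query is complete once it holds enough SP-statements, each saying that all values of one property of one entity are present. Every such statement costs human effort. We ask how many must be requested, compared with the fewest that would have sufficed in hindsight. We consider deterministic strategies, and basic graph patterns under bag semantics whose predicates are IRIs and whose variables are reachable from constants. For every such query, a factor depending only on the query suffices. Without self-joins, the optimal asymptotic factor is a computable integer, and for an initially empty knowledge base it is a weighted maximum leaf number of the query. With self-joins, no algorithm that is given the query and the knowledge base can approximate the optimal factor within any fixed additive error. This last result rests on an undecidability theorem of Bowen, Chapman, Lubotzky and Vidick.

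## 1 Introduction

A knowledge base (KB) such as Wikidata may list every crew member of a space mission, but its triples do not say so. Darari, Razniewski, Prasojo and Nutt [1] proposed to record such facts as *SP-statements*, and gave an algorithm that decides whether a graph and its statements entail the completeness of a query. In their tool COOL-WD, users enter the statements one click at a time.

The entailment check is fast, whereas every click requires someone to find out the truth. So when the check fails, one has to choose what to ask next. The choice is made without knowing the missing data: a reply may settle the query at once, or reveal a thousand new entities that need checking.

Previous work [1–3] takes the statements as given. We treat them as a resource, and compare the number requested with the size of the smallest set that would have sufficed. We call the best achievable factor, up to an additive constant, the *acquisition ratio*. Strategies are deterministic and requests have unit cost. Queries are *rooted* basic graph patterns (BGPs) under bag semantics: predicates are IRIs, and every variable is reachable from a constant.

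Our contributions are the following:

1. We give a strategy whose factor is at most the number of triple patterns minus the number of variables in subject position, on every KB (Theorem 1).
2. For self-join-free BGPs, we give an optimal strategy and show that the acquisition ratio is a computable integer. For the empty KB, it is the largest total out-degree of the leaves of a forest in the query (Theorem 2).
3. With self-joins, and with the KB as part of the input, we show that the ratio encodes the sofic value of any subgroup test exactly (Theorem 3). By [13, 14], it cannot be approximated within any fixed additive error (Corollary 2).

Section 2 gives a scenario and Section 3 the definitions. Sections 4, 5 and 6 prove the three results. Related work, discussion and conclusions follow in Sections 7 to 9.

## 2 Motivating Scenario

We borrow the fictional mission A99 from [1]. Starting from an empty KB, we want a complete answer to

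$$P_0=\{(a99,\mathit{crew},?x),\ (?x,\mathit{child},?y),\ (?y,\mathit{school},?s),\ (?x,\mathit{mission},?m),\ (?m,\mathit{operator},?o)\}.$$

Suppose that Tony is the only crew member, that he flew a thousand missions, and that his only child Toby attends no school. Then three statements, for $(a99,\mathit{crew})$, $(\mathit{tony},\mathit{child})$ and $(\mathit{toby},\mathit{school})$, prove that there is no answer. Working through the missions first costs over a thousand requests. In another world the two branches swap roles, so neither fixed order is safe. We will see that advancing both branches together loses a factor of two, and that this is optimal.

The factor is not simply the number of branch ends. The query

$$P_1=\{(a99,\mathit{crew},?x),\ (?x,\mathit{award},?w),\ (?x,\mathit{child},?y),\ (?y,\mathit{school},?s),\ (?y,\mathit{sport},?t)\}$$

has three, but its ratio is also two. If both properties of a crew member are requested together, the question about awards is settled before any question about a child arises.

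## 3 Formal Framework

**RDF and SPARQL.** A graph is a finite set of triples $(s,p,o)$, where $s,p$ are IRIs and $o$ is an IRI or a literal. The *nodes* of a BGP $P$ are its subjects and objects, and its *constants* are the nodes that are not variables. We call $P$ *rooted* if it is nonempty, its predicates are IRIs, and every variable can be reached from a constant by following patterns from subject to object. It is *self-join-free* if no predicate occurs twice.

A *mapping* $\mu$ assigns terms to the variables so that $\mu P$ is a graph. It fixes constants, and it is an *answer* over $G$ if $\mu P\subseteq G$. The *freeze mapping* sends each variable $v$ to a fresh IRI $\tilde v$, giving the graph $\tilde P$. Under bag semantics, projection does not affect completeness, so we work with BGPs only.

**Completeness Statements.** We identify the SP-statement $\mathit{Compl}(\{(s,p,?v)\})$ with the pair $(s,p)$, which we also call the *pair of* any triple $(s,p,o)$. A *KB* is $K=(C,G)$, with $C$ a finite set of pairs and $G$ a graph. Pairs in $C$ are *closed* and all others are *open*.

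An *ideal graph* for $K$ is a graph $H\supseteq G$ such that all triples of $H\setminus G$ have open pairs. As in [1], $K\models\mathit{Compl}(P)$ means that $P$ has the same answers over $G$ as over every ideal graph.

**Acquisition.** Fix a hidden ideal graph $H$. A *request* for a pair returns all triples of $H$ with that pair, and closes the pair. Requesting a finite set $D$ thus leads to the KB
$$K+D=(C\cup D,\ G\cup H[D]),$$
where $H[D]$ is the set of triples of $H$ with pair in $D$.

**Definition 1 (Certificate).** A finite set $D$ of pairs is a *certificate* if $K+D\models \mathit{Compl}(P)$. The least size of a certificate is $\mathrm{opt}(H)$.

For a set $Z$ of terms, let $\mathrm{Pairs}(Z)$ contain all $(s,p)$ with $s$ an IRI in $Z$ and $p$ a predicate of $P$. If $P$ is rooted and $Z$ contains the terms of $P$ and $H$, then $\mathrm{Pairs}(Z)$ is a certificate. So $\mathrm{opt}(H)$ is finite.

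**Definition 2 (Acquisition Ratio).** A *strategy* for $P$ and $K$ makes requests deterministically, each depending on the earlier replies, and stops with a certificate on every ideal graph. We write $\mathrm{ratio}(P,K)$ for the infimum of all $r\ge0$ such that, for some strategy and some constant $b$, at most $r\cdot\mathrm{opt}(H)+b$ requests are made on every ideal graph $H$.

Strategies may request any pair and use unlimited computation. We assume that they do not repeat requests.

## 4 Acquiring Completeness Statements

We first find small sets of pairs that no certificate can avoid, and then turn them into a strategy.

### 4.1 Preliminaries

A KB $(C,G)$ *refutes* $\mu$ if $\mu P$ has a triple outside $G$ whose pair is closed. Thus $K+D$ refutes $\mu$ iff $\mu P$ has a triple outside $H$ whose pair is in $C\cup D$.

A *witness* is an unrefuted mapping with $\mu P\not\subseteq G$. A KB entails $\mathit{Compl}(P)$ iff it has no witness. Indeed, a new answer over an ideal graph is a witness, and a witness $\mu$ is a new answer over the ideal graph $G\cup\mu P$.

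**Definition 3 (Frontier).** Fix a KB and a mapping $\mu$. The *reached* nodes form the least set that contains the constants, and contains the object of a pattern $t$ whenever the subject of $t$ is reached and the pair of $\mu t$ is closed. The *frontier* of $\mu$ consists of the open pairs of the triples $\mu t$ for which the subject of $t$ is reached.

Let $\kappa(P)$ be $|P|$ minus the number of variables that occur as subjects.

**Lemma 1 (Frontiers).** *Let $P$ be rooted and let $\mu$ be a witness for $K+A$, with frontier $B$. Then $|B|\le\kappa(P)$, and every certificate meets $B$. In particular, $B\neq\emptyset$.*

*Proof.* Each reached subject variable is the object of a pattern with reached subject and closed pair. Each unreached subject variable is the subject of some pattern. All these patterns are distinct and contribute nothing to $B$, so $|B|\le\kappa(P)$.

Let $D$ be a finite set of pairs disjoint from $B$. Let $\mu'$ agree with $\mu$ on the reached nodes and send all other variables to a fresh IRI. Consider a pattern $t$.

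- If its subject is unreached, the pair of $\mu't$ has a fresh subject and is not in $C\cup D$.
- If its subject is reached and the pair of $\mu t$ is in $C\cup A$, then $\mu't=\mu t\in H$.
- Otherwise the pair is in $B$, and hence not in $C\cup D$.

So $K+D$ does not refute $\mu'$. If some variable is unreached, then $\mu'P$ contains the fresh IRI. If not, then $\mu'=\mu$, and $\mu P$ has a triple outside $G$ with pair in $B$. In both cases $\mu'P\not\subseteq G\cup H[D]$, so $\mu'$ is a witness for $K+D$. ∎

The same replacement shows that one fresh IRI suffices in the search for witnesses and their frontiers. For fixed $P$, this search takes polynomial time.

### 4.2 Algorithm for Acquiring Statements

> **Algorithm 1**
> **Input:** a rooted BGP $P$ and a KB $K$. **Output:** a certificate.
> 1. $A\gets\emptyset$
> 2. **while** $K+A$ has a witness **do**
> 3. &emsp;choose a witness whose frontier $B$ is smallest
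> 4. &emsp;request all pairs in $B$, and set $A\gets A\cup B$
> 5. **return** $A$

**Theorem 1 (General Bound).** *For every rooted $P$, every KB and every ideal graph $H$, Algorithm 1 makes at most $\kappa(P)\cdot\mathrm{opt}(H)$ requests. If $P$ is self-join-free, there is a KB on which no strategy achieves a smaller factor without an additive constant.*

*Proof.* The requested frontiers are pairwise disjoint, and each meets a smallest certificate. So there are at most $\mathrm{opt}(H)$ rounds, each of at most $\kappa(P)$ requests.

For the second claim, choose one incoming pattern for each subject variable, so that the chosen patterns form a forest growing from the constants. Let $G$ be the frozen forest and $C$ its set of pairs. The other triples of $\tilde P$ have $\kappa(P)$ distinct open pairs. Reply according to $\tilde P$, except that the last of these pairs to be requested returns nothing. Until that request, the freeze mapping is a witness. The last pair alone is a certificate, since every unrefuted mapping agrees with the freeze mapping on the subject variables. ∎

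**Example 1.** The queries in the experiments of [1] are paths starting at a constant, so $\kappa=1$. The left-to-right generation of statements used there therefore gives each query a smallest certificate. In our scenario, $\kappa(P_0)=2$ and $\kappa(P_1)=3$.

## 5 A Fragment with an Exact Ratio

In this section $P$ is rooted and self-join-free. We show that Algorithm 1 is asymptotically optimal after a bounded number of preliminary requests.

### 5.1 Leaves, Blocks and Positions

Let $\deg(v)$ be the number of patterns with subject $v$. A set $R$ of variables is *connected* if each member can be reached from a constant through variables of $R$ only. Let $\partial R$ contain the variables outside $R$ that are objects of a pattern whose subject is a constant or lies in $R$.

**Definition 4 (Leaf Weight).** $\displaystyle\lambda(P)=\max_{R\text{ connected}}\ \sum_{v\in\partial R}\deg(v)$.

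Equivalently, $\lambda(P)$ is the largest total degree of the leaf variables of a forest of patterns growing from the constants. To pass between the two forms, take $R$ to be the inner variables of the forest.

For an IRI $e$ and a subject variable $v$, the *block* $[e,v]$ is the set of pairs $(e,p)$ such that $P$ has a pattern with subject $v$ and predicate $p$. Distinct blocks are disjoint, as $P$ is self-join-free.

Let $T$ be the set of terms of $P$ and $K$. A *position* is a KB $K+A$, formed with respect to some ideal graph, in which $A$ is the union of $\mathrm{Pairs}(T)$ and finitely many blocks. Positions have two useful properties.

- **(P1)** Every stored triple with a predicate of $P$ has a closed pair. Hence an unrefuted mapping is a witness iff its frontier is nonempty.
- **(P2)** Every block is entirely closed or entirely open. Hence the frontier of $\mu$ is the union of the blocks $[\mu v,v]$ over a set $F(\mu)$ of reached variables, and $\mu v\notin T$ for these variables.

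The *width* of a position is the least size of the frontier of a witness, or $0$ if there is no witness. Let $\beta(P,K)$ be the largest width of a position.

### 5.2 The Optimal Ratio

**Theorem 2 (Self-Join-Free BGPs).** *Let $P$ be rooted and self-join-free, and let $K$ be a KB.*

1. *$\mathrm{ratio}(P,K)=\beta(P,K)$. This integer is computable, and the ratio is attained by starting Algorithm 1 with the requests $A=\mathrm{Pairs}(T)$.*
2. *$\mathrm{ratio}(P,K)\le\lambda(P)$, with equality if $K=(\emptyset,\emptyset)$.*

*Proof.* Write $\beta=\beta(P,K)$.

**Upper bound.** By (P2), the stated strategy passes only through positions, so each round has at most $\beta$ requests. By Lemma 1, the total is at most $|\mathrm{Pairs}(T)|+\beta\cdot\mathrm{opt}(H)$.

**Lower bound.** Assume $\beta>0$. Take a position $K'=(C',G')$ of width $\beta$ and a witness $\mu$ whose frontier has size $\beta$. Put $F=F(\mu)$, and let $T'$ be the set of terms of $P$ and $K'$. For an integer $N$, give each node $v$ a set $E_v$:

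- $N$ new IRIs, the *clones* of $v$, if $v\in F$;
- $\{\mu v\}$ if $v$ is reached and $v\notin F$;
- $\{\star\}$ if $v$ is unreached, where $\star$ is a further new IRI.

Define
$$H^+=G'\cup\bigcup_{(u,p,v)\in P}E_u\times\{p\}\times E_v .$$
A triple of $H^+\setminus G'$ either has a new subject or has the form
$$(\mu u,p,e),\quad\text{with }(u,p,v)\in P,\ \ v\in F,\ \ e\in E_v,\ \ (\mu u,p,\mu v)\in G'. \tag{1}$$
In the second case $\mu v\notin T$, so $(\mu u,p,\mu v)\in G'\setminus G$ and its pair is not in $C$. Hence every graph between $G$ and $H^+$ is ideal for $K$.

The blocks $[e,v]$ with $v\in F$ and $e\in E_v$ contain $\beta N$ pairs in total. An adversary replies according to $H^+$, except that a request completing such a block returns nothing. We then say that the clone $e$ *dies*. There is one exemption: if the request completes the last block of $v$ while another variable of $F$ still has an incomplete block, the reply follows $H^+$. Let $H$ be $H^+$ without the withheld triples.

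*All $\beta N$ pairs must be requested.* If the strategy stops earlier, every variable of $F$ has a living clone, and some variable has one with an incomplete block. Choose such clones, and the unique element of every other $E_v$. This gives an answer over $H$ that uses a triple not yet returned, so the strategy has no certificate.

*There is a small certificate.* Let $v^*\in F$ be the variable whose blocks were completed last. All its clones died. Let $D$ consist of $\mathrm{Pairs}(T')$ and the $N$ pairs that killed them. Suppose $\nu$ is a witness for $K+D$. Then $\nu v^*\notin E_{v^*}$, since otherwise $\nu$ would be refuted.

By induction along the reached patterns, every node $w$ reached by $\nu$ satisfies either $\nu w\in T'$, or $w\in F\setminus\{v^*\}$ and $\nu w\in E_w$. Indeed, all pairs of such clones are open. A triple of $H$ with subject in $T'$ lies in $G'$ or has the form (1), and its predicate determines the pattern.

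Let $F'$ be the set of reached nodes of the second kind. It is nonempty, since the frontier of $\nu$ is nonempty. Define $\nu'$ as $\mu$ on $F'$, as $\nu$ on the other reached nodes, and as a fresh IRI elsewhere. By (1), $\nu'$ sends every pattern whose subject is reached and outside $F'$ into $G'$. By (P1), these triples have closed pairs in $K'$. All other triples of $\nu'P$ have open pairs in $K'$.

So $\nu'$ is a witness for $K'$ with $F(\nu')=F'\subsetneq F$. This contradicts the width of $K'$. Hence $D$ is a certificate, and $\mathrm{opt}(H)\le N+|\mathrm{Pairs}(T')|$. Letting $N$ grow gives $\mathrm{ratio}(P,K)\ge\beta$.

**Computability.** With $K'$ and $\mu$ as above, let $Z$ be the union of $T$ and the image of $\mu$. Keep only the triples of $G'$ with subject and object in $Z$, and the closed pairs with subject in $Z$. The result is a position $K''$, and $\mu$ is a witness for it.

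A witness for $K''$ maps its reached nodes into $Z$. Sending its other variables to a fresh IRI gives a witness for $K'$ with the same frontier. So $K''$ also has width $\beta$. It therefore suffices to inspect positions with at most $|\mathrm{var}(P)|$ terms outside $T$, of which there are finitely many up to renaming.

**Leaf weight.** For a witness $\mu$ in a position, the reached variables outside $F(\mu)$ form a connected set $R$ with $F(\mu)\subseteq\partial R$. Hence $\beta\le\lambda(P)$.

Now let $K$ be empty and let $R$ be connected. Take the ideal graph $\tilde P$, and request $\mathrm{Pairs}(T)$ and the blocks $[\tilde v,v]$ of the subject variables in $R$. Each predicate has only one triple in $\tilde P$. So every unrefuted mapping agrees with the freeze mapping on $R\cup\partial R$, and its frontier has size $\sum_{v\in\partial R}\deg(v)$. The freeze mapping itself is unrefuted. Hence $\beta\ge\lambda(P)$. ∎

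**Example 2.** For $P_0$, the set $R=\{?x\}$ has $\partial R=\{?y,?m\}$, and $\lambda(P_0)=2$. For $P_1$, the variables $?x$ and $?y$ both have degree two but never lie in the same $\partial R$. So $\lambda(P_1)=2<\kappa(P_1)$.

**Corollary 1 (Complexity of the Ratio).** *Given a rooted self-join-free $P$ and an integer $r$, deciding whether the ratio on the empty KB is at least $r$ is NP-complete.*

*Proof.* For membership, guess $R$. For hardness, take a set cover instance with $m$ sets, $n$ elements and optimum $\tau$. Use one variable per set and one per element. Join a constant to every set, and every set to its elements, using distinct predicates. Add patterns with new object variables until sets have degree $n$ and elements have degree $nm+1$. An optimal $R$ places all elements in $\partial R$, so $\lambda=n(nm+1)+n(m-\tau)$. ∎

## 6 The Ratio in the Presence of Self-Joins

With self-joins, one entity can play several roles in the query. We use this to build queries whose hardest ideal graphs are families of permutations with prescribed fixed points.

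### 6.1 Subgroup Tests

A *subgroup test* consists of a finite nonempty set $S$ of generators and a list of *challenges* $(W_i,\mathcal Y_i)$, $i=1,\dots,J$. Here $W_i$ is a finite set of words over $S\cup S^{-1}$, and $\mathcal Y_i$ is a family of subsets of $W_i$.

An *action* assigns to each generator a permutation of a finite nonempty set $X$. A point $x$ *passes* challenge $i$ if $\{w\in W_i: w(x)=x\}\in\mathcal Y_i$. The *sofic value* $\mathrm{val}$ is the supremum, over all actions, of the fraction of combinations $(i,x)$ that pass.

**Fact (Bowen, Chapman, Lubotzky and Vidick [13], with [14]).** *No algorithm, given a subgroup test and a rational $\varepsilon>0$, computes the sofic value within $\varepsilon$.*

The tests in [13] carry a rational distribution on the challenges. Repeating challenges makes it uniform.

**Theorem 3 (Encoding of Tests).** *From a subgroup test one can compute positive integers $\sigma$ and $m_0$, and for every $k\ge1$ a rooted BGP $P$ and a KB $K$, such that*
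$$\mathrm{ratio}(P,K)=2k-\frac{(2k-1)\,\sigma}{\sigma+m_0+J\cdot\mathrm{val}}.$$

**Corollary 2 (Inapproximability).** *For no constant $\Delta$ is there an algorithm that, given a rooted BGP $P$ and a KB $K$, computes $\mathrm{ratio}(P,K)$ within additive error $\Delta$.*

*Proof.* Such an algorithm would give $\sigma/(\sigma+m_0+J\cdot\mathrm{val})$ within $\Delta/(2k-1)$. Since $\sigma$, $m_0$ and $J$ do not depend on $k$, a large $k$ would give $\mathrm{val}$ to any prescribed precision. ∎

The rest of this section proves Theorem 3.

### 6.2 Probing Graphs

Let $\Gamma$ be a finite undirected graph, with loops allowed, whose vertices have hidden values $0$ or $1$. A vertex set *settles* $\Gamma$ if, for every edge, it contains an endpoint of value $0$ or all endpoints. A settling set is a vertex cover and contains every neighbour of a vertex of value $1$. Conversely, we can settle $\Gamma$ by *finishing from* a vertex cover $Z$: probe all of $Z$, and then all neighbours of its vertices of value $1$.

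Fix $\theta\in[3/2,2)$ and put $\eta=2-\theta$. The *loss* of a procedure that settles $\Gamma$ is its number of probes minus $\theta$ times the least size of a settling set.

For $R\subseteq X\times X$, let $\Gamma(R)$ have vertices $a_x,a'_x,b_x,b'_x$ for $x\in X$. Its edges are
$$a_xa'_x,\ \ b_xb'_x\quad(x\in X),\qquad\qquad a_xb'_y,\ \ a'_xb_y\quad((x,y)\in R).$$
A *fork* $(x;y,z)$ consists of $(x,y),(x,z)\in R$ with $y\ne z$. Forks are *disjoint* if their first entries are distinct and their sets $\{y,z\}$ are disjoint.

Part (c) of the next lemma is the key step. It lets a strategy profit whenever a relation is far from being a function.

**Lemma 2 (Losses).** *There are procedures with the following guarantees for all hidden values.*

- *(a) If $\Gamma$ is bipartite with matching number $\tau$, the loss is at most $\eta\tau$.*
- *(b) If the edges of $\Gamma$ are $t$ loops, the loss is at most $-\eta t$.*
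- *(c) If $R$ has $t$ disjoint forks, the loss on $\Gamma(R)$ is at most $2\eta|X|-t/2$.*

*Proof.* (a) Finish from a minimum vertex cover, which has size $\tau$ by Kőnig's theorem. Let $o\ge\tau$ be the least size of a settling set. The later probes lie in every settling set, so the loss is at most $\tau+o-\theta o\le\eta\tau$.

(b) Probe the $t$ looped vertices. The loss is $(1-\theta)t\le-\eta t$.

(c) Put $n=|X|$. The edges $a_xa'_x$ and $b_xb'_x$ form a perfect matching, so every settling set has at least $2n$ vertices. Both the primed and the unprimed vertices form a vertex cover.

Let the forks be $(x_i;y_i,z_i)$. First probe all $a_x$ and all $b_{y_i}$. This reveals the values of all neighbours of each $b'_{y_i}$. Call $i$ *forced* if one of these neighbours has value $1$, and let $f$ be the number of forced indices.

If $f\le t/2$, finish from the unprimed side. For unforced $i$, the vertex $b'_{y_i}$ is never probed. The loss is at most $4n-t/2-2\theta n=2\eta n-t/2$.

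If $f>t/2$, finish from the primed side. Let $j$ be the number of forced $i$ for which $b_{z_i}$ is probed. There are at most $4n-(f-j)$ probes.

For each of these $j$ indices, both $b'_{y_i}$ and $b_{z_i}$ have a neighbour of value $1$. Every settling set contains these two vertices, and also an endpoint of each of $a'_{x_i}b_{y_i}$ and $a_{x_i}b'_{z_i}$. That makes four vertices on the three matching edges $a_{x_i}a'_{x_i}$, $b_{y_i}b'_{y_i}$ and $b_{z_i}b'_{z_i}$. Disjoint forks use different matching edges, so every settling set has at least $2n+j$ vertices. The loss is at most
$$4n-f+j-\theta(2n+j)\le2\eta n-t/2.\qquad∎$$

### 6.3 The Query and the Knowledge Base

A few statements in the KB let one BGP act as a union.

**Lemma 3 (Unions).** *Let $U_1,\dots,U_g$ be rooted BGPs whose only constant is an IRI $c$, occurring only as a subject. One can construct a rooted $P$ and a KB $K=(C,G)$ such that, for every ideal graph and every $D$,*
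$$K+D\models\mathit{Compl}(P)\quad\text{iff}\quad K+D\models\mathit{Compl}(U_j)\text{ for all }j.$$
*Moreover, $C$ is the set of pairs of the triples of $G$.*

*Proof.* Rename the variables of the $U_j$ apart, and take new IRIs $\mathit{sel},\mathit{pick},d,s_j,\mathit{root}_j$. Let $P$ consist of $(\mathit{sel},\mathit{pick},?s)$ and, for each $j$, the pattern $(?s,\mathit{root}_j,?r_j)$ and the BGP $U_j$ with $c$ replaced by $?r_j$. Let $G$ contain:

- $(\mathit{sel},\mathit{pick},s_i)$ and $(s_i,\mathit{root}_i,c)$ for all $i$;
- $(s_i,\mathit{root}_j,d)$ for all $i\ne j$;
- $(d,p,d)$ for every predicate $p$ of the $U_j$.

Close all pairs of $G$. Over any ideal graph for $K$, an answer to $P$ maps $?s$ to some $s_i$ and $?r_i$ to $c$. It maps all variables of the other copies to $d$, which satisfies those copies. So the answers to $P$ correspond bijectively to the disjoint union of the answers to the $U_i$. The claim follows by monotonicity. ∎

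Now fix a test and an integer $k$. We list the BGPs to which Lemma 3 is applied.

**Structure.** Given an ideal graph $H$, let $X$ be the set of IRIs $x$ with $(c,\mathit{elem},x)\in H$. There are $\sigma=|S|+\sum_i|\mathcal Y_i|$ *structural* predicates: $e_s$ for $s\in S$, and $l_{i,Y}$ for $Y\in\mathcal Y_i$. For each structural $p$, we include the BGP
$$\{(c,\mathit{elem},?x),(?x,p,?z)\}.$$

We say that $x$ has the *$i$-label* $Y$ if $(x,l_{i,Y},x)\in H$. A *$w$-path* runs through values of $(c,\mathit{elem})$ and reads the letters of $w$ in the order in which they act. It follows an $e_s$-triple forwards for $s$ and backwards for $s^{-1}$. Define the following relations on $X$:

- $\mathit{Id}=\{(x,x):x\in X\}$ and $E_s=\{(x,y):(x,e_s,y)\in H\}$.
- $\mathit{Lab}_i$ contains $(x,x)$ if $x$ has an $i$-label.
- $\mathit{Bad}_i$ contains $(x,x)$ if $x$ has an $i$-label $Y$ and there is a $w$-path from $x$ to $x$ for some $w\in W_i\setminus Y$.
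- For $w\in W_i$, the relation $R_{i,w}$ contains $\mathit{Id}$, and contains $(x,y)$ if $x$ has an $i$-label containing $w$ and there is a $w$-path from $x$ to $y$.

Each relation is defined by a finite union of *bodies* $\varphi(?x,?y)$, where $?x$ and $?y$ may coincide. A body consists of structural patterns between variables, together with $(c,\mathit{elem},?z)$ for each of its variables $?z$.

**Bits.** A *bit type* $a$ is a list of $k$ new predicates $a^1,\dots,a^k$. For $x\in X$, the *bit* $a_x$ is the set of the $k$ pairs $(x,a^j)$. A pair is *empty* if $H$ has no triple for it. A bit has value $0$ if it contains an empty pair, and value $1$ otherwise.

To *link* types $a$ and $b$ along a relation $\rho$, we include, for each body $\varphi$ of $\rho$, the BGP
$$\varphi(?x,?y)\cup\{(?x,a^j,?u_j),\ (?y,b^j,?v_j):1\le j\le k\},$$
with new variables $?u_j,?v_j$. We regard this as creating the edges $a_xb_y$ for $(x,y)\in\rho$.

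**Gadgets.** Each gadget has its own bit types, and so determines a graph on its own bits.

- A *matching gadget* for $\rho$ links $a$ and $a'$ along $\rho$.
- A *loop gadget* for $\rho$ links $a$ and $a$ along $\rho$.
- A *fork gadget* for $\rho$ links $a,a'$ and $b,b'$ along $\mathit{Id}$, and links $a,b'$ and $a',b$ along $\rho$. Its graph is $\Gamma(\rho)$.

Let $\ell$ be the total length of the words in all challenges, and put $M=\ell+3\sigma$. We use:

- one matching gadget for each $\mathit{Lab}_i$;
- one loop gadget for each $\mathit{Bad}_i$;
- $M$ matching gadgets for each $E_s$;
- $M$ fork gadgets for each $R_{i,w}$.

Lemma 3 now gives $P$ and $K$. We put $m_0=M\bigl(|S|+2\sum_i|W_i|\bigr)$.

**Lemma 4 (Certificates).** *If $D$ is a certificate, then $C\cup D$ contains*

- *(i) all $\sigma|X|$ pairs $(x,p)$ with $x\in X$ and $p$ structural, and*
- *(ii) for every gadget edge, an empty pair of one of its bits, or all pairs of its bits.*

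*Conversely, if (i) and (ii) hold and $(c,\mathit{elem})\in D$, then $D$ is a certificate.*

*Proof.* By Lemma 3 we may consider the listed BGPs separately. For (i), map $?x$ to $x$ and $?z$ to a fresh IRI. This mapping must be refuted, which requires $(x,p)\in C\cup D$.

For (ii), match the body of the edge in $H$. Map each $?u_j$ and $?v_j$ to a value in $H$ if there is one, and to a fresh IRI otherwise. If the result is an answer over $H$, its triples must lie in $G\cup H[D]$, so their pairs lie in $C\cup D$. If not, it must be refuted, and only an empty pair of the two bits can do that.

For the converse, take an unrefuted mapping of a listed BGP. It maps all subject variables into $X$. By (i), it maps the structural patterns into $H$. For a link, it therefore determines an edge, and no empty pair of that edge is closed. By (ii), all pairs of the edge are closed. So the mapping uses only closed pairs and is not a witness. ∎

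### 6.4 Proof of Theorem 3

Put $m=m_0+J\cdot\mathrm{val}$ and
$$r=\frac{\sigma+2km}{\sigma+m},$$
which is the value claimed in the theorem.

**Lower bound.** Take an action on a set $X$ of $n$ new IRIs in which $\alpha n$ combinations $(i,x)$ pass. Taking disjoint copies makes $n$ arbitrarily large without changing $\alpha$. Let $H$ contain $G$, the triples $(c,\mathit{elem},x)$, and the permutations as $e_s$-triples. Whenever $x$ passes challenge $i$, give it the $i$-label $\{w\in W_i:w(x)=x\}$.

Then $\mathit{Bad}_i=\emptyset$ and $R_{i,w}=\mathit{Id}$. Apart from isolated vertices, every component of a gadget graph is $K_{1,1}$ or $K_{2,2}$. These components contain $2(m_0+\alpha)n$ bits in total.

The adversary returns one triple for each requested pair of a bit, except that the request completing a bit returns nothing. There is one exemption in each component: the request that first completes a whole side returns a triple. When the strategy stops, every unrequested pair of a bit is given a triple. This determines $H$.

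Only completed bits have empty pairs. By Lemma 4, the completed bits therefore settle every component. So a whole side is completed, and the first such side has a bit of value $1$. Hence the opposite side is completed too, and all its bits have value $0$.

The strategy thus makes at least $\sigma n+2k(m_0+\alpha)n$ requests. A certificate needs only $(c,\mathit{elem})$, the structural pairs, and one empty pair from each bit on the opposite sides. So
$$\mathrm{opt}(H)\le1+\sigma n+(m_0+\alpha)n.$$
Letting $n$ grow and $\alpha$ approach $J\cdot\mathrm{val}$ gives $\mathrm{ratio}(P,K)\ge r$.

**Upper bound.** Put $\theta=r/k$ and $\eta=2-\theta$. Since $m\ge3\sigma$, we have $3/2\le\theta<2$.

Let $H$ be any ideal graph and $n=|X|$. The strategy requests $(c,\mathit{elem})$ and the structural pairs of $X$. It then knows every gadget graph. It settles each one by Lemma 2, using a largest set of disjoint forks in case (c). A bit is probed by requesting its $k$ pairs. By Lemma 4, the result is a certificate.

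For any certificate $D$, the bits that meet $C\cup D$ settle every gadget. Hence $\mathrm{opt}(H)+|C|$ is at least $\sigma n$ plus the sum of the least settling sizes. Writing $\Lambda$ for the sum of the losses, we get
$$\#\text{requests}-r\cdot\mathrm{opt}(H)\ \le\ 1+r|C|+(1-r)\sigma n+k\Lambda. \tag{2}$$

We claim that $\Lambda\le\eta mn$. Let $n-d_s$ be the size of a largest partial injection contained in $E_s$, and extend this injection to a permutation of $X$ by adding $d_s$ steps. These permutations form an action, unless $n=0$, when the claim is trivial. Let $t_{i,w}$ be the largest number of disjoint forks of $R_{i,w}$.

Consider a combination $(i,x)$ such that $x$ has an $i$-label, and fix one such label $Y$. At least one of four cases applies.

1. The point $x$ passes challenge $i$. This happens for at most $J\cdot\mathrm{val}\cdot n$ combinations.
2. The trajectory of $x$ under some $w\in W_i$ uses an added step. Every prefix of a trajectory is given by a permutation, so each occurrence of $s^{\pm1}$ accounts for at most $d_s$ points. This gives at most $\ell\sum_sd_s$ combinations.
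3. Neither of the above holds, and some $w\in W_i\setminus Y$ fixes $x$. Then $(x,x)\in\mathit{Bad}_i$.
4. None of the above holds. Then some $w\in Y$ moves $x$, and $(x;x,w(x))$ is a fork of $R_{i,w}$. Each fork of this form meets at most two others, so at most $3t_{i,w}$ points arise for given $i$ and $w$.

Therefore
$$\sum_i|\mathit{Lab}_i|\le J\cdot\mathrm{val}\cdot n+\ell\sum_sd_s+\sum_i|\mathit{Bad}_i|+3\sum_{i,w}t_{i,w}.$$
Combining this with Lemma 2 gives
$$\begin{aligned}\Lambda&\le\eta\sum_i|\mathit{Lab}_i|-\eta\sum_i|\mathit{Bad}_i|+M\eta\sum_s(n-d_s)+M\sum_{i,w}\Bigl(2\eta n-\frac{t_{i,w}}2\Bigr)\\&\le\eta mn-\eta(M-\ell)\sum_sd_s-\Bigl(\frac M2-3\eta\Bigr)\sum_{i,w}t_{i,w}\ \le\ \eta mn,\end{aligned}$$
because $M\ge\ell$, $M\ge3$ and $\eta\le1/2$. This proves the claim.

Finally, $(1-r)\sigma+k\eta m=\sigma+2km-r(\sigma+m)=0$. So the right side of (2) is at most the constant $1+r|C|$, and $\mathrm{ratio}(P,K)\le r$. ∎

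## 7 Related Work

Completeness statements for RDF were introduced in [2]. Data-aware entailment and SP-statements come from [1], and our witnesses play the role of the saturated BGPs there that are not contained in the graph. The journal version [3] analyses the complexity of entailment further and treats negation. The tools COOL-WD [4] and MAGIK [5] help users to manage statements and to see why a query is not guaranteed to be complete. To our knowledge, none of this work bounds the number of statements requested against the optimum.

A request is an access to a source that requires the subject as input. Li [6] studied when complete answers can be computed under such restrictions. Benedikt, Gottlob and Senellart [7] determined the complexity of deciding whether an access is relevant. Relevance alone gives no bound of our kind, since all thousand missions in Section 2 are relevant when they are first seen. The coding of disjunction by fixed facts in Lemma 3 is a standard device, and a version of it appears in [7].

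Comparison with the cheapest proof is the idea behind instance optimality [8] and priced information. In the latter area, Charikar et al. [9] treat AND/OR trees, and Cicalese and Laber [10] determine the extremal ratio of monotone Boolean functions. There the function is known in advance, while here the replies also reveal which variables exist. The round-by-round argument of Theorem 1 is the witness set method of Bruce et al. [11]. Probing a minimum vertex cover first, as in Lemma 2(a), was used by Halldórsson and de Lima [12].

Subgroup tests and their undecidability are due to [13, 14], where they refute the Aldous–Lyons conjecture. What we add is the exact ratio of Theorem 2, the fork gadget, and the encoding of Theorem 3.

## 8 Discussion

**Dependence on Subgroup Tests.** Theorem 3 does not use the cited Fact. It also gives undecidability of the exact ratio from a classical result. Kharlampovich [15] constructed a finitely presented solvable group $\langle S\mid\mathit{Rel}\rangle$ with undecidable word problem. For a word $w\notin\mathit{Rel}$, take the single challenge $(\mathit{Rel}\cup\{w\},\{\mathit{Rel}\})$.

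If $w\ne1$ in the group, Følner sets give $\mathrm{val}=1$. If $w=1$, write $w$ as a product of $N$ conjugates $u_j\rho_j^{\pm1}u_j^{-1}$ of relators. For every $x$, one of the points $x,u_1^{-1}(x),\dots,u_N^{-1}(x)$ then fails, so $\mathrm{val}\le N/(N+1)$. Hence it is undecidable whether the ratio equals a given rational number.

**Rootedness.** Suppose some variables are unreachable from the constants, and the BGP has an answer over $H$. Sending these variables to a fresh IRI turns the answer into a witness, whichever finite set of pairs is closed. Among BGPs with IRIs as predicates, the rooted ones are thus exactly those that always have a certificate.

**Bag Semantics.** Theorem 1 fails under set semantics with projection. Consider the Boolean query $\{(c,p,?x),(?x,q,?y)\}$. If exactly one of $N$ values of $?x$ has a $q$-triple, two statements suffice, but a strategy can be forced to try all $N$ values.

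## 9 Conclusions and Future Work

For rooted BGPs, SP-statements can be acquired within a query-dependent factor of the best choice in hindsight. Without self-joins, the optimal asymptotic factor is a computable integer, which for the empty KB is the leaf weight of the query. With self-joins and a given KB, it cannot be approximated within any fixed additive error.

Our reduction uses the initial KB to form unions, so it remains open whether the ratio is computable for self-joins on the empty KB. We also do not know whether the ratio can be approximated within a constant multiplicative factor, or what it is for randomized strategies.

## References

1. F. Darari, S. Razniewski, R. E. Prasojo, W. Nutt. Enabling fine-grained RDF data completeness assessment. ICWE 2016. arXiv:1604.08377.
2. F. Darari, W. Nutt, G. Pirrò, S. Razniewski. Completeness statements about RDF data sources and their use for query answering. ISWC 2013.
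3. F. Darari, W. Nutt, S. Razniewski, S. Rudolph. Completeness and soundness guarantees for conjunctive SPARQL queries over RDF data sources with completeness statements. *Semantic Web*, 2020.
4. R. E. Prasojo, F. Darari, S. Razniewski, W. Nutt. Managing and consuming completeness information for Wikidata using COOL-WD. COLD 2016.
5. O. Savković, P. Mirza, S. Paramonov, W. Nutt. MAGIK: managing completeness of data. CIKM 2012.
6. C. Li. Computing complete answers to queries in the presence of limited access patterns. *VLDB Journal*, 2003.
7. M. Benedikt, G. Gottlob, P. Senellart. Determining relevance of accesses at runtime. PODS 2011. arXiv:1104.0553.
8. R. Fagin, A. Lotem, M. Naor. Optimal aggregation algorithms for middleware. *J. Comput. Syst. Sci.*, 2003.
9. M. Charikar, R. Fagin, V. Guruswami, J. Kleinberg, P. Raghavan, A. Sahai. Query strategies for priced information. *J. Comput. Syst. Sci.*, 2002.
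10. F. Cicalese, E. S. Laber. On the competitive ratio of evaluating priced functions. *J. ACM*, 2011.
11. R. Bruce, M. Hoffmann, D. Krizanc, R. Raman. Efficient update strategies for geometric computing with uncertainty. *Theory Comput. Syst.*, 2005.
12. M. M. Halldórsson, M. S. de Lima. Query-competitive sorting with uncertainty. *Theor. Comput. Sci.*, 2021.
13. L. Bowen, M. Chapman, A. Lubotzky, T. Vidick. The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110.
14. L. Bowen, M. Chapman, T. Vidick. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173.
15. O. Kharlampovich. A finitely presented solvable group with unsolvable word problem. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1981.
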